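\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\SL}{S_{\rm L}}
\newcommand{\SU}{S_{\rm U}}
\newcommand{\sbar}{\overline{s}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Lopt}{\mathcal{L}^{\rm opt}}
\newcommand{\poa}{{\rm PoA}}
\newcommand{\gee}{\mathcal{G}}
\newcommand{\sd}{\mathcal{S}}
\newcommand{\sdm}{\mathcal{S}(\sbar)}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Partially Informed Tolls on Two Affine Links:\\ Short Proofs and Corrected Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much does a toll designer gain from knowing the network, or the mean price sensitivity of its users? Ferguson, Brown and Marden addressed this question in four theorems on scaled marginal-cost tolls for two parallel links with affine latencies. We give a short, self-contained treatment of the same model. In the central case, where the mean is known and the network is not, one identity and Markov's inequality replace their reductions of populations and networks. The argument proves their first theorem as stated. The other three, including the central one, are false as stated in the 2019 arXiv version. We give a counterexample to each and prove the exact worst-case value under the original hypotheses. Their qualitative conclusion survives: in this model, for every nondegenerate range of positive sensitivities, knowing the network gives a strictly better worst-case guarantee than knowing the mean.
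\end{abstract}

\section{Introduction}
Traffic that routes itself selfishly can suffer more delay than centrally routed traffic. The worst ratio between the two is the \emph{price of anarchy}, which equals $4/3$ for affine latencies~\cite{RT}. Marginal-cost tolls remove this loss when all users trade time against money at one known rate. When these rates, or \emph{sensitivities}, are uncertain, the designer has to hedge between tolls that are too weak and tolls that are too strong.

Ferguson, Brown and Marden~\cite{FBM} study the best hedge on two parallel affine links. Their designer knows the range of the sensitivities, and may also know the network, the mean sensitivity, or both. We regard their Theorem~2, on a known mean and an unknown network, as the main theorem: all four of their lemmas serve it, and their Theorem~4 reuses them. The proof passes to two-type populations, then to two extreme populations, then by successive deformations to networks with one linear and one constant link, and finally to two particular networks.

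This paper avoids those reductions. At any inefficient equilibrium, the total latency is a multiple of the total latency of a Pigou network plus a nonnegative function that the equilibrium minimizes. The inefficiency is therefore bounded in terms of two numbers, the flow and the sensitivity of an indifferent user. Markov's inequality relates these two numbers to the mean. The resulting value differs from the one in~\cite{FBM}, so what we prove is a corrected main theorem, with the same hypotheses and again an exact value. The printed statement cannot be proved (Example~\ref{ex:B}).

Several ingredients come from earlier work. That Pigou networks are extremal is a principle due to Roughgarden~\cite{Rough}. The two homogeneous bounds behind Theorem~\ref{thm:A} appear in Chen and Kempe~\cite{CK} and in Meir and Parkes~\cite{MP}, and the idea of balancing them is due to Brown and Marden~\cite{BMperv}. The second bound of Theorem~\ref{thm:C} is also theirs, for networks in which every link is used without tolls~\cite{BMrob}. The indifferent user, the two-type populations and the balancing of two extreme flows are all used in~\cite{FBM}. We assume none of these results, and import only the existence of equilibria. The authors of~\cite{FBM} returned to the subject in~\cite{FBMj}, which we have not been able to consult. All our comparisons and corrections refer to~\cite{FBM}.

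\section{Model and Performance Metrics}
\subsection{Routing Game}
A network $G$ has two parallel links with latencies $\ell_i(f)=a_if+b_i$, where $a_i,b_i\ge0$. We number the links so that $b:=b_2-b_1\ge0$. One unit of traffic is routed, and we identify a flow with the mass $x\in[0,1]$ on link~1. Its total latency is the convex function
\[
\LL(x)=a_1x^2+a_2(1-x)^2+b(1-x)+b_1 .
\]
Let $\Lopt$ be the minimum of $\LL$ on $[0,1]$, and let $\gee$ be the family of networks with $\Lopt>0$.

A population is a measurable function $s:[0,1]\to[\SL,\SU]$, where $0<\SL<\SU$. Statements about users are understood up to null sets. The family of all populations is $\sd$, and those with mean $\sbar\in(\SL,\SU)$ form $\sdm$. We put
\[
q=\SL/\SU,\qquad r=\sqrt q,\qquad R=\frac{\SU-\sbar}{\SU-\SL}.
\]
A user of sensitivity $s$ pays latency plus $s$ times the toll. In a \emph{Nash flow} every user takes a link of least cost. Such a flow exists for every network, population and toll considered here~\cite{MC}.

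\subsection{Taxation Mechanisms \& Performance Metrics}
As in~\cite[Section~III]{FBM}, the designer chooses a single factor $k\ge0$ and charges the \emph{scaled marginal-cost toll} $ka_if$ on link $i$ when it carries flow $f$. We abbreviate $l=k\SL$ and $u=k\SU$. Let $D(x)=a_1x-a_2(1-x)$, so that $\LL'=2D-b$. The Nash conditions at flow $x$ are
\begin{equation}\label{eq:nash}
(1+ks)D(x)\le b\ \text{ on link 1},\qquad (1+ks)D(x)\ge b\ \text{ on link 2}.
\end{equation}
For a family of networks and a family of populations, $\poa(\cdot,\cdot,k)$ is the supremum of $\LL(x)/\Lopt$ over their members and the associated Nash flows $x$.

\subsection{Optimal Tolling \& Our Contributions}
The best guarantee available to the designer is $\poa^*(\cdot,\cdot)=\inf_{k\ge0}\poa(\cdot,\cdot,k)$.\footnote{In the omitted cases $\SL=\SU$ and $\sbar\in\{\SL,\SU\}$, all users share a known sensitivity $s$. With $k=1/s$, \eqref{eq:nash} is the optimality condition for $\LL$, so $\poa^*=1$.} The first argument is $\gee$ for a \emph{network-agnostic} designer and a single $G$ for a \emph{network-aware} one. The second is $\sd$ for a \emph{mean-agnostic} designer and $\sdm$ for a \emph{mean-aware} one. Our theorems are numbered like their counterparts in~\cite{FBM}, and Table~\ref{tab} compares them.

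\begin{table}[ht]
\centering
\begin{tabular}{|c|l|l|c|c|}
\hline
Theorem & Quantity & Parameters & Value in~\cite{FBM} & Value proved here\\
\hline
1 & $\poa^*(\gee,\sd)$ & all & \eqref{eq:A} & \eqref{eq:A}\\
2 & $\poa^*(\gee,\sdm)$ & $\SL=5,\ \SU=16,\ \sbar=10.5$ & $40/39\approx1.026$ & $>1.031$\\
3 & $\sup_G\poa^*(G,\sd)$ & $\SL=1,\ \SU=4$ & $28/27$ & $16/15$\\
4 & $\sup_G\poa^*(G,\sdm)$ & $\SL=11,\ \SU=20,\ \sbar=12.8$ & $<145/144$ & $\ge100/99$\\
\hline
\end{tabular}
\caption{The four settings. The last three rows are Examples~\ref{ex:B}--\ref{ex:D}.}
\label{tab}
\end{table}

\section{Main Results}
The Pigou network $P_\gamma$ has $\ell_1(f)=f$ and $\ell_2(f)=\gamma$, and total latency $p_\gamma(w)=w^2+\gamma(1-w)$. Given $x\in(0,1]$ and $z\ge0$, the choice $\gamma=(1+z)x$ makes a user with $ks=z$ indifferent at flow $x$. For this $\gamma$, denote the cost and the inefficiency of $x$ by
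\begin{align}
H(x,z)&=p_\gamma(x)=x+zx(1-x)=1-(1-x)^2+x(1-x)(z-1),\label{eq:H}\\
F(x,z)&=p_\gamma(x)\big/\min_{0\le w\le1}p_\gamma(w).\nonumber
\end{align}
The whole proof of the main result, Theorem~\ref{thm:B}, consists of Lemmas~\ref{lem:pigou}, \ref{lem:F} and~\ref{lem:mean} and Proposition~\ref{prop:B}.

\subsection{Network-agnostic, mean-agnostic}
\begin{theorem}\label{thm:A}
For scaled marginal-cost tolls on two affine links,
\begin{equation}\label{eq:A}
\poa^*(\gee,\sd)=\frac{\big(q-1+\sqrt{q^2+14q+1}\big)^2}{8q\big(-q-1+\sqrt{q^2+14q+1}\big)}.
\end{equation}
\end{theorem}

We bound the inefficiency of every equilibrium by $F$, estimate $F$, and then choose the factor.

\begin{lemma}\label{lem:pigou}
Let $x$ be a Nash flow that is not optimal. Then $x>0$, and there is a $z\ge l$ such that $ks\le z$ on link~1, $ks\ge z$ on link~2, and
\[
\LL(x)/\Lopt\le F(x,z).
\]
If $z>1$, then $z\le u$.
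\end{lemma}
\begin{proof}
Write $D=D(x)$. If $D\le0$, then either $D=b=0$ and $\LL'(x)=0$, or everyone strictly prefers link~1, so that $x=1$ and $\LL'(1)\le0$. In both cases $x$ is optimal. Hence $D>0$ and $x>0$. By~\eqref{eq:nash}, $z=b/D-1$ separates the users as claimed, and $z\ge l$ because link~1 is used. If $z>1$, then $\LL'(x)<0$, so the nonoptimal flow $x$ is not $1$. Link~2 is then used, and $z\le u$.

Substituting $a_1=(D+a_2(1-x))/x$ and $b=(1+z)D$ into $\LL$ gives, for every $w$,
\begin{equation}\label{eq:key}
\LL(w)=\frac Dx\,p_{(1+z)x}(w)+\Big[\frac{a_2}{x}(w-x)^2+a_2(1-x)+b_1\Big].
\end{equation}
Replacing $w\in[0,1]$ by $x$ multiplies the first term by at most $F(x,z)$ and does not increase the nonnegative bracket. Since $F\ge1$, we get $\LL(x)\le F(x,z)\LL(w)$.
\end{proof}

\begin{lemma}\label{lem:F}
(i) If $z\le1$ and $\gamma=(1+z)x$, then
\begin{equation}\label{eq:F}
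F(x,z)=1+\frac{\big(x(1-z)\big)^2}{\gamma(4-\gamma)}=1+\frac{(1-z)^2}{(1+z)(4/x-1-z)}.
\end{equation}
In this range $F$ is strictly decreasing in $z$ and nondecreasing in $x$.

(ii) Always $F(x,z)\ge H(x,z)$. If $z\ge1$, then $F(x,z)\le H(\xi,z)$ for some $\xi\in[x,1]$.
\end{lemma}
\begin{proof}
The minimizer of $p_\gamma$ is $w=\min\{1,\gamma/2\}$. In (i) we have $\gamma\le2$, so $p_\gamma(w)=\gamma(4-\gamma)/4$ and $p_\gamma(x)-p_\gamma(w)=(x-\gamma/2)^2$. This gives~\eqref{eq:F}, whose two forms show the two monotonicity claims.

In (ii), $F\ge H$ because $p_\gamma(1)=1$. If $z\ge1$, then $\xi=x/w\in[x,1]$ and
\[
0\le p_\gamma(x)-p_\gamma(w)=(w-x)(zx-w)=w^2\big(H(\xi,z)-1\big).
\]
Divide by $p_\gamma(w)\ge w^2$.
\end{proof}

\begin{proposition}\label{prop:A}
The positive root $k$ of $(1+k\SL)(1+k\SU)=4$ is optimal for $(\gee,\sd)$, and its price of anarchy is $(1+u)^2/(4u)$.
\end{proposition}
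\begin{proof}
Here $l<1<u$. The quadratic $H(\cdot,u)$ is largest at $\xi=(1+u)/(2u)$, and
\[
H(\xi,u)=\frac{(1+u)^2}{4u}=\frac4{(1+l)(3-l)}=F(1,l).
\]
By the two lemmas, this value bounds $\poa(\gee,\sd,k)$. Under a factor $k'\le k$, the population $s\equiv\SL$ has Nash flow $1$ on $P_{1+k'\SL}$, with ratio $F(1,k'\SL)\ge F(1,l)$. Under $k'\ge k$, the population $s\equiv\SU$ has Nash flow $\xi$ on $P_{(1+k'\SU)\xi}$, with ratio at least $H(\xi,k'\SU)\ge H(\xi,u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
The equation $(1+qu)(1+u)=4$ gives $u=(-q-1+\sqrt{q^2+14q+1})/(2q)$. Insert this in Proposition~\ref{prop:A}.
\end{proof}

\subsection{Network-agnostic, mean-aware}
Let $U(u)=\max_{R\le\xi\le1}H(\xi,u)$. This function is continuous and nondecreasing, and for $u\ge1$,
\[
U(u)=\begin{cases}(1+u)^2/(4u)&\text{if }R\le(1+u)/(2u),\\ R+uR(1-R)&\text{otherwise.}\end{cases}
\]

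\begin{theorem}\label{thm:B}
For scaled marginal-cost tolls on two affine links, with known mean $\sbar\in(\SL,\SU)$,
\[
\poa^*(\gee,\sdm)=\frac{R^2-\beta R+\beta}{\beta-\beta^2/4},\qquad \beta=(1+k_*\SL)R,
\]
where $k_*$ is the unique solution in $(1/\SU,1/\SL)$ of
\begin{equation}\label{eq:kstar}
F(R,k\SL)=U(k\SU).
\end{equation}
\end{theorem}

We find the exact price of anarchy of each factor in this interval, and then minimize it.

\begin{lemma}\label{lem:mean}
For every $k\ge0$ we have $\poa(\gee,\sdm,k)\ge\max\{F(R,l),U(u)\}$, with equality if $l\le1\le u$.
\end{lemma}
\begin{proof}
The population with mass $R$ at $\SL$ and mass $1-R$ at $\SU$ has mean $\sbar$. On $P_{(1+l)R}$ it has Nash flow $R$, with ratio $F(R,l)$. For each $\xi\in[R,1]$ it has Nash flow $\xi$ on $P_{(1+u)\xi}$: the low type takes link~1, and the high type is indifferent and splits. That ratio is at least $H(\xi,u)$. This proves the lower bound.

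Now let $l\le1\le u$. Take any network, any $s\in\sdm$, and $x,z$ as in Lemma~\ref{lem:pigou}. The nonnegative functions $u-ks$ and $ks-l$ have means $R(u-l)$ and $(1-R)(u-l)$. Markov's inequality, applied to the users of link~1 and of link~2 respectively, gives
\begin{equation}\label{eq:markov}
x(u-z)\le R(u-l),\qquad (1-x)(z-l)\le(1-R)(u-l).
\end{equation}

\emph{Suppose $z\le1$.} If $x\le R$, then $F(x,z)\le F(R,l)$ by monotonicity. If $x>R$, subtract $x(u-1)\ge R(u-1)$ from the first inequality in~\eqref{eq:markov} to get $x(1-z)\le R(1-l)$. Since also $(1+l)R\le(1+z)x\le2$, the first form of~\eqref{eq:F} again gives $F(x,z)\le F(R,l)$.

\emph{Suppose $z>1$.} Then $z\le u$, and $F(x,z)\le H(\xi,z)$ for some $\xi\in[x,1]$. If $\xi\ge R$, then $H(\xi,z)\le U(u)$. If $\xi<R$, note that the second inequality in~\eqref{eq:markov} still holds with $\xi$ in place of $x$. Subtract $(1-\xi)(1-l)\ge(1-R)(1-l)$ from it to get $(1-\xi)(z-1)\le(1-R)(u-1)$. The last form of~\eqref{eq:H} gives $H(\xi,z)\le H(R,u)\le U(u)$.
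\end{proof}

\begin{proposition}\label{prop:B}
Equation~\eqref{eq:kstar} has a unique solution $k_*$ in $(1/\SU,1/\SL)$, and $k_*$ is optimal for $(\gee,\sdm)$.
\end{proposition}
\begin{proof}
On $[1/\SU,1/\SL]$, the left side of~\eqref{eq:kstar} decreases strictly and continuously to $1$. The right side is nondecreasing and starts at $U(1)=1$. It ends above $1$, because $H(\xi,u)-1=(1-\xi)(u\xi-1)$. So the two sides cross exactly once, in the interior.

Fix $k\le1/\SL$. By Lemma~\ref{lem:mean} and monotonicity, every factor $k'\le k$ has price of anarchy at least $F(R,k\SL)$, and every $k'\ge k$ has price of anarchy at least $U(k\SU)$. Hence
\begin{equation}\label{eq:lower}
\poa^*(\gee,\sdm)\ge\min\{F(R,k\SL),\,U(k\SU)\}.
\end{equation}
For $k=k_*$ the right side equals $\poa(\gee,\sdm,k_*)$, again by Lemma~\ref{lem:mean}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
By Proposition~\ref{prop:B} and Lemma~\ref{lem:mean}, the value is $F(R,k_*\SL)=p_\beta(R)/p_\beta(\beta/2)$.
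\end{proof}

\begin{example}\label{ex:B}
Theorem~2 of~\cite{FBM} defines its factor by equation~(26) there. As printed, that equation has no positive solution, since it equates the values at $z=l$ and $z=u$ of the strictly decreasing function $4(1+z-zR)/((1+z)(4+R+Rz))$. The accompanying proof shows what is intended: $(R^2-\gamma R+\gamma)/(\gamma-\gamma^2/4)$ should take the same value at $\gamma=(1+l)R$ and $\gamma=(1+u)R$, and this value is claimed to be $\poa^*(\gee,\sdm)$.

The intended statement is also false. Take $\SL=5$, $\SU=16$ and $\sbar=21/2$, so that $R=1/2$. The factor $k=1/10$ gives $\gamma=3/4$ and $\gamma=13/10$, with common value $40/39<1.026$. But~\eqref{eq:lower} with $k=9/100$ gives
\[
\poa^*(\gee,\sdm)\ge\min\Big\{1+\frac{0.55^2}{1.45\cdot6.55},\ \frac{2.44^2}{5.76}\Big\}>1.031 .
\]
The reduction to two networks in~\cite[Lemma~2.4]{FBM} misses the equilibria with $\xi>R$, in which the high type uses both links.
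\end{example}

\subsection{Network-aware, mean-agnostic}
\begin{theorem}\label{thm:C}
For scaled marginal-cost tolls and every $G\in\gee$,
\[
\poa^*(G,\sd)\le\frac{4}{(1+\sqrt q)(3-\sqrt q)},
\]
with equality for $P_{1+\sqrt q}$. If $b\le a_1$, which holds whenever an untolled Nash flow uses both links, then
\begin{equation}\label{eq:C2}
\poa^*(G,\sd)\le\frac43\Big(1-\frac{\sqrt q}{(1+\sqrt q)^2}\Big),
\end{equation}
with equality for $P_1$.
\end{theorem}

We compute the optimal factor of each network, treating $\sd$ and $\sdm$ together. For $x\in(0,1]$, let $\sigma_-(x)$ be the least $\sigma$ such that some population in the family has a mass $x$ of users with $s\le\sigma$. For $v\in[0,1)$, let $\sigma_+(v)$ be the greatest $\sigma$ such that some population has a mass $1-v$ of users with $s\ge\sigma$. Set $\sigma_+(1)=\SU$. For $\sd$ these functions are the constants $\SL$ and $\SU$. For $\sdm$,
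\begin{equation}\label{eq:sigma}
\sigma_-(x)=\max\Big\{\SL,\ \SU-\frac{\SU-\sbar}{x}\Big\},\qquad
\sigma_+(v)=\min\Big\{\SU,\ \sbar+(\sbar-\SL)\frac{v}{1-v}\Big\}.
\end{equation}
Indeed, Markov's inequality excludes more extreme values, and each value is attained by giving the remaining users the common sensitivity that makes the mean $\sbar$. For both families, $\sigma_\pm$ are continuous and nondecreasing, and $\sigma_-(x)\le\sigma_+(v)$ for all $x,v$.

If $b=0$ or $b\ge2a_1$, then by~\eqref{eq:nash} every untolled Nash flow is optimal, and $\poa^*=1$. So assume from now on that $0<b<2a_1$. Scale the latencies so that $a_1+a_2=1$, and put $c=a_2$. Then
\[
D(w)=w-c,\qquad \LL(w)=\Lopt+(w-w^*)^2,\qquad w^*=c+b/2\in(0,1).
\]
For $t\in(0,1]$, the points
\[
x_t=c+\frac{b}{1+t},\qquad v_t=c+\frac{bt}{1+t}
\]
are symmetric about $w^*$. A user is indifferent at $x_t$ if $ks=t$, and at $v_t$ if $ks=1/t$. Call $t$ \emph{admissible} if $x_t\le1$ and $\sigma_-(x_t)\le t^2\sigma_+(v_t)$. The admissible values form a closed subset of $[r,1]$ that contains $1$.

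\begin{proposition}\label{prop:C}
For either family of populations, let $t$ be the least admissible value. Then $k=1/(t\sigma_+(v_t))$ is optimal for $G$, and its price of anarchy is $\LL(x_t)/\Lopt$.
\end{proposition}
\begin{proof}
Write $x=x_t$ and $v=v_t$. Admissibility gives $k\sigma_-(x)\le t$. By minimality of $t$, equality holds unless $x=1$. Let $w$ be a Nash flow under $k$. If $w<v$, the users of link~2 have $ks\ge b/(w-c)-1>1/t=k\sigma_+(v)$, contrary to the definition of $\sigma_+$. If $w>x$, then $x<1$, and the users of link~1 have $ks\le b/(w-c)-1<t=k\sigma_-(x)$, contrary to the definition of $\sigma_-$. Thus $w\in[v,x]$ and $\LL(w)\le\LL(x)$.

Under a factor $k'\le k$, some population has a mass $x$ of users with $k's\le t$. They strictly prefer link~1 at every flow below $x$, so the Nash flow is at least $x$. Under $k'\ge k$, some population has a mass $1-v$ of users with $k's\ge1/t$, and its Nash flow is likewise at most $v$. In either case the total latency is at least $\LL(x)=\LL(v)$.
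\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
We have $\Lopt=\LL(1)-(1-w^*)^2=a_1+b_1-(a_1-b/2)^2\ge a_1b-b^2/4$, with equality for Pigou networks. Proposition~\ref{prop:C} therefore gives
\[
\poa^*(G,\sd)\le1+\frac{b}{4a_1-b}\Big(\frac{1-t}{1+t}\Big)^2,\qquad t\ge r.
\]
Since $x_t\le1$ means $b\le(1+t)a_1$, the right side is at most $F(1,t)\le F(1,r)$, which is the first bound. If $b\le a_1$, it is at most $1+\frac13\big(\frac{1-r}{1+r}\big)^2$, which equals the bound in~\eqref{eq:C2}. For $P_{1+r}$ and $P_1$ we have $t=r$, and the respective inequalities are equalities.
\end{proof}

\begin{example}\label{ex:C}
Theorem~3 of~\cite{FBM} asserts~\eqref{eq:C2} for all networks. Take $\SL=1$, $\SU=4$ and $G=P_{3/2}$, for which $\Lopt=15/16$. If $k\le1/2$, the population $s\equiv1$ has Nash flow $1$. If $k\ge1/2$, the population $s\equiv4$ has Nash flow at most $1/2$. Either way the total latency is at least $1$, so the ratio is at least $16/15$, whereas~\eqref{eq:C2} gives $28/27$.
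\end{example}

\subsection{Network-aware, mean-aware}
Let $\sigma_\pm$ be as in~\eqref{eq:sigma}. For $x\in(0,1]$, the function $\rho\mapsto\rho^2\sigma_+(\rho x)$ increases strictly on $[0,1]$ from $0$ to $\sigma_+(x)>\sbar\ge\sigma_-(x)$. Hence the equation
\begin{equation}\label{eq:rho}
\rho^2\sigma_+(\rho x)=\sigma_-(x)
\end{equation}
has a unique solution $\rho(x)\in(0,1)$, which depends continuously on $x$.

\begin{theorem}\label{thm:D}
For scaled marginal-cost tolls on two affine links, with known mean $\sbar\in(\SL,\SU)$,
\[
\sup_{G\in\gee}\poa^*(G,\sdm)=\max_{R\le x\le1}F(x,\rho(x)),
\]
and a Pigou network attains the supremum.
\end{theorem}

Proposition~\ref{prop:C} already gives the optimal factor and the value for each network. It remains to compare that value with the value of a Pigou network.

\begin{lemma}\label{lem:aware}
If $t$ is admissible for $G$ and $\sdm$, and $x=x_t$, then $\LL(x)/\Lopt\le F(x,\rho(x))$.
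\end{lemma}
\begin{proof}
The case $t=1$ is trivial, so let $\varepsilon=1-t>0$. Put $\theta=\sqrt{(x-c)/x}\in(0,1]$, $t'=1-\theta\varepsilon\ge t$ and $v'=t'x$. Then $v:=v_t=(1-\theta^2\varepsilon)x\ge v'$. By Lemma~\ref{lem:F}(i), it suffices to show that $\LL(x)/\Lopt\le F(x,t')$ and $t'\ge\rho(x)$.

Since $b=(1+t)D(x)$, identity~\eqref{eq:key} holds with $z=t$. Together with $t'-t\le1-\theta^2$, it gives
\[
\LL(x)\ge\theta^2H(x,t)+(1-\theta^2)x(1-x)\ge\theta^2H(x,t').
\]
The first claim follows, because $x-v=\theta(x-v')$ and so
\[
1-\frac{\Lopt}{\LL(x)}=\frac{(x-v)^2}{4\LL(x)}\le\frac{(x-v')^2}{4H(x,t')}=1-\frac1{F(x,t')}.
\]

For the second claim, let $\kappa=\frac{v'}{v}\cdot\frac{1-v}{1-v'}\le1$. By~\eqref{eq:sigma}, $\sigma_+(v')-\sbar\ge\kappa(\sigma_+(v)-\sbar)$. Since $\sigma:=\sigma_-(x)\le\sbar$ and $t$ is admissible,
\[
\sigma_+(v')-\sigma\ge\kappa\big(\sigma_+(v)-\sigma\big)\ge\kappa(t^{-2}-1)\sigma .
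\]
Now $\frac{1-v}{1-v'}\ge\frac{x-v}{x-v'}=\theta$. Also $v'/v\ge t/t'$, because $(t')^2-t(1-\theta^2\varepsilon)=\varepsilon(1-\theta)^2\ge0$. Therefore
\[
\kappa(t^{-2}-1)\ge\frac{1-t'}{t'}\cdot\frac{1+t}{t}\ge(t')^{-2}-1 .
\]
So $(t')^2\sigma_+(t'x)\ge\sigma_-(x)$, that is, $t'\ge\rho(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
On $(0,R]$ we have $\sigma_-=\SL$, so $\rho$ is nonincreasing there and $F(x,\rho(x))\le F(R,\rho(R))$. The upper bound now follows from Proposition~\ref{prop:C} and Lemma~\ref{lem:aware}. Conversely, on $P_{(1+\rho(x))x}$ the value $t=\rho(x)$ has $x_t=x$ and $v_t=tx$, so it is admissible by~\eqref{eq:rho}. As $\LL(x_t)$ decreases with $t$, Proposition~\ref{prop:C} gives $\poa^*\ge F(x,\rho(x))$ for this network.
\end{proof}

\begin{example}\label{ex:D}
At $x=R$ and with $\beta=(1+\rho)R$, equation~\eqref{eq:rho} reads
\[
\beta=R\bigg(1+\sqrt{\frac{1+R-\beta}{\sbar/\SL+R-\beta}}\bigg).
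\]
So the bound in Theorem~4 of~\cite{FBM} is the single term $F(R,\rho(R))$, which need not be the largest. Take $\SL=11$, $\SU=20$ and $\sbar=64/5$, so that $R=4/5$. Then $\rho(1)=4/5$, and $\poa^*(P_{9/5},\sdm)\ge F(1,4/5)=100/99$. On the other hand, $(4/5)^2\sigma_+(16/25)=10.24<11$. Hence $\rho(R)>4/5$ and $F(R,\rho(R))<F(4/5,4/5)=145/144$.
\end{example}

The comparison between the two kinds of information in~\cite{FBM} is made numerically, for $\SL=1$ and $\SU=10$. There Theorem~\ref{thm:C} raises the network-aware, mean-agnostic value from about $1.09$ to about $1.13$, so the comparison has to be checked again. It holds for every range.

\begin{corollary}
For scaled marginal-cost tolls on two affine links and any $0<\SL<\SU$, there is a mean $\sbar$ with $\poa^*(\gee,\sdm)>\sup_{G\in\gee}\poa^*(G,\sd)$.
\end{corollary}
\begin{proof}
Put $\delta=1-r$. By Theorem~\ref{thm:C}, the right side is $C=1+\delta^2/(4-\delta^2)$. Let $e=\delta r/2$ and $\eta=2e/(2-\delta^2)\in(0,1)$. Choose $\sbar$ and $k$ so that $R=1-\eta$ and $l=r(1-\delta^2/2)$. Then $1-l=\delta(1+e)$ and $u\eta=\delta/2$, and
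\[
U(u)\ge H(R,u)=1+\frac{\delta^2}{4-2\delta^2}>C .
\]
Next, $(1+e)^2+l=2-\delta^2-e(\delta-e)<2-\delta^2$. So $\eta((1+e)^2+l)<2e$, which implies $R(1+e)^2>1+l\eta$. Hence
\[
1-\frac1{F(R,l)}=\frac{R(1-l)^2}{4(1+l\eta)}>\frac{\delta^2}4=1-\frac1C .
\]
Both terms of the minimum in~\eqref{eq:lower} thus exceed $C$.
\end{proof}

\section{Conclusion}
On two affine links, identity~\eqref{eq:key} and Markov's inequality determine the best scaled marginal-cost toll for a designer who does not know the network. For a designer who does, it is enough to balance two flows symmetric about the optimum. These arguments confirm one bound of~\cite{FBM}, correct three, and preserve the worst-case ranking of the two kinds of information. They rely on the flow being a single number, and we make no claim about more links or other classes of tolls.

\end{document}
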